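# Signed Gains Balance Grouped Average Pooling: Equal Expert Loads without Isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-Token Resonance routes tokens with Grouped Average Pooling (GrAP), whose cosine scores use fixed weights and no bias. Its analysis assumes that class-irrelevant tokens reach each of the $n$ experts with probability $1/n$. We ask whether the normalization gain in front of the router can enforce this for an arbitrary token distribution, and we prove that one signed gain per expert suffices. Any $n$ real random variables with a joint density can be multiplied by nonzero constants so that each is the largest with probability arbitrarily close to $1/n$, and generically with probability exactly $1/n$. Almost every batch of $s$ tokens can therefore be routed at capacity $\lceil s/n\rceil$ with nothing dropped. Earlier results on equalizing multipliers require nonnegative scores. The signed theorem has no slack: it becomes false if one expert's target is set below the others' by any amount. Its proof combines a packing theorem for faces of the Boolean cube with a minimax argument. We also characterize the load profiles that coordinatewise gains can guarantee when the hidden dimension is at least $n^4$.

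## Introduction

A Mixture-of-Experts (MoE) layer reserves a fixed capacity for each expert, so uneven routing causes both padding and dropped tokens. LocMoE (Li et al. 2024a) and Expert-Token Resonance (ETR; Li et al. 2024b) use an unusually cheap router. GrAP divides the hidden coordinates into $n$ groups and scores expert $i$ by the average of group $i$.

Two difficulties follow. The first is **the isotropy problem**. The token-choice success rate in Theorem 5 of ETR is derived from uniform dispatch of class-irrelevant tokens. LocMoE obtains uniform dispatch by taking tokens to be uniform on the sphere, but the appendix of ETR reports token correlations above $0.8$ after training.

The second is **the sign problem**. GrAP has no weights or biases to adjust. What remains is the gain of the preceding normalization layer, which acts multiplicatively. Raising a gain helps an expert on tokens where its score is positive and hurts it where its score is negative. The monotonicity and convexity behind the usual balancing arguments are lost.

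This paper asks: *can gains alone balance GrAP on every token distribution?* We answer yes, and make three contributions.

1. **A balancing theorem for signed scores.** One gain per group suffices for every $n$, with no assumption of independence, symmetry, positivity or finite moments. For generic finite batches, the balance is exact up to rounding.

2. **A packing theorem for the cube.** A cover of $\{0,1\}^n$ by faces of positive dimension contains disjoint faces of total dimension at least $n$, unless it contains the faces forming two complementary Hamming balls. This dichotomy determines the signs of the gains.

3. **Limits for unequal loads.** With one gain per group, some profiles arbitrarily close to uniform cannot be guaranteed. With one gain per coordinate and $d\ge n^4$, the guaranteed profiles form an explicit polytope.

## Related Work

### Routing Mechanisms

BASE layers balance a batch by solving an assignment problem (Lewis et al. 2021). Loss-Free Balancing adds a bias to each score and also tests multipliers on positive, sigmoid-transformed scores (Wang et al. 2024). Neitemeier et al. (2026) represent optimal balanced assignments by additive biases. The existence of biases giving prescribed loads is classical (Kuratowski and Steinhaus 1953) and has a convex variational proof (Aurenhammer, Hoffmann, and Aronov 1998).

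### Equalizing Multipliers

The closest result is Theorem 4 of Bai and Gölz (2022). They use Sperner's lemma to rescale independent *nonnegative* utilities so that each is largest with probability $1/n$, and they note that independence is inessential. For positive scores, taking logarithms turns multipliers into biases, so every positive load profile is attainable. In the division of goods and bads, negative utilities are known to replace maximizers by more general critical points (Bogomolnaia et al. 2017). A similar change occurs here.

### Covers of the Cube

Covers by faces correspond to unsatisfiable CNF formulas. Tarsi's lemma bounds the size of a minimal cover through Hall's condition (Aharoni and Linial 1986), and Filmus et al. (2023) study partitions into faces. We need a bound on the total dimension of disjoint faces inside an arbitrary cover.

### Positioning of This Work

To our knowledge, equalizing multipliers were not known to exist for scores of arbitrary sign. Our potential is the signed analogue of that of Aurenhammer et al., and our deformation argument follows the saddle point theorem of Rabinowitz (1986). The main new step shows that some choice of signs always gives this potential either a minimum or a saddle geometry.

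## Method

We first describe the router and then state the results. Proofs are in the Appendix.

### Model Architecture

**Backbone.** Let $n\ge2$ divide $d$, and partition $[d]$ into $n$ equal groups. The GrAP weight $w_i$ equals $n/d$ on group $i$ and zero elsewhere. The pooled scores of a token $x$ are $X_i=w_i^\top x$.

**Gained Affinity.** A *coordinate gain* is a vector $\gamma\in(\mathbb R\setminus\{0\})^d$. It gives the affinities
$$\delta_i=\cos(\gamma\odot x,\,w_i).$$
A *group gain* takes a constant value $\lambda_i$ on group $i$.

Gains add no parameters to a model with RMSNorm (Zhang and Sennrich 2019). One multiplies the existing normalization gain by $\gamma$ and each expert's input matrices by $\operatorname{diag}(\gamma)^{-1}$. Each expert then computes the same function as before.

**Routing Strategy.** Each token chooses its Top-1 expert. The denominator of $\delta_i$ does not depend on $i$, so under a group gain the winner is $\arg\max_i\lambda_iX_i$.

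### Balancing Strategy

**Assumption 1 (data assumption).** The token $x$ has a density on $\mathbb R^d$.

Then $X$ has a density on $\mathbb R^n$, and every density arises in this way.

**Definition 2 (universal load profile).** The load $L_i$ is the probability that expert $i$ wins. A probability vector $\pi$ is *universal* for a class of gains if, for every law satisfying Assumption 1 and every $\varepsilon>0$, some gain in the class gives $\max_i|L_i-\pi_i|\le\varepsilon$.

We write $\pi(S)=\sum_{i\in S}\pi_i$, and call $S\subseteq[n]$ *proper* if $S\ne\emptyset,[n]$.

**Theorem 3.** *The uniform profile is universal for group gains. Moreover, some group gain gives $L_1=\dots=L_n=1/n$ exactly under either of the following conditions:*

1. *For every proper $S$ and every $\sigma\in\{\pm1\}^n$,*
$$\mathbb P(\sigma_iX_i<0\text{ for all }i\in S)\ne1-|S|/n.\tag{1}$$
2. *All ratios $|X_i/X_j|$ are almost surely bounded by a constant.*

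Condition (1) excludes only finitely many hyperplanes in the simplex of orthant probabilities.

**Corollary 4.** *For Lebesgue-almost every batch of $s$ tokens, there is a group gain under which every token has a unique top expert and every expert receives $\lfloor s/n\rfloor$ or $\lceil s/n\rceil$ tokens.*

In other words, the columns of a generic real matrix can be rescaled so that the row maxima are spread evenly among them. No smaller capacity than $C=\lceil s/n\rceil$ can hold the batch.

The combinatorial core of Theorem 3 is the next result. A *face* of $\{0,1\}^n$ is obtained by fixing some coordinates, and its dimension is the number of free coordinates.

**Theorem 5.** *Let $\mathcal F$ be a family of faces of positive dimension covering $\{0,1\}^n$. At least one of the following holds:*

1. *$\mathcal F$ contains pairwise disjoint faces whose dimensions sum to at least $n$.*
2. *There are antipodal vertices $a,b$ and integers $k,l\ge1$ with $k+l=n-1$ such that $\mathcal F$ contains every $k$-face through $a$ and every $l$-face through $b$.*

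### Unequal Loads

A locality objective such as that of ETR may favor some experts over others. Group gains cannot always accommodate even a slight preference.

**Theorem 6.** *If $\pi_1\le\dots\le\pi_n$ is universal for group gains, then*
$$\pi_k\le\pi_1+\dots+\pi_{k-1}\qquad(2\le k\le n).\tag{2}$$
*In particular, the two smallest targets must be equal.*

Coordinate gains remove this rigidity, and for them we obtain a complete answer.

**Theorem 7.** *Let $n\ge3$ and $d\ge n^4$. A profile $\pi$ is universal for coordinate gains if and only if*
$$\pi(S)\le1-2^{-|S|}\quad\text{for every proper }S.\tag{3}$$
*If all these inequalities are strict, then $\pi$ is attained exactly for every law satisfying Assumption 1.*

The Mixtral backbone used by ETR has $n=8$ and $d=4096=8^4$, so Theorem 7 applies to it.

**Remark 8.** Theorem 3 supplies the uniform dispatch used in the ETR analysis without spherical symmetry. The gains also affect where class-discriminative tokens go, so the true positive probabilities $p_i$ of that analysis must be evaluated after rescaling. Our results concern the existence of balancing gains. They do not address accuracy or convergence of training.

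## Examples

We report no experiments. Three exact examples explain the form of Theorem 3.

### Negative Gains Are Necessary

If $X_1>0$ and $X_2,\dots,X_n<0$ almost surely, every positive group gain sends all tokens to expert 1.

### Minimization Is Not Enough

Suppose all pooled scores share a sign, which is negative with probability $p$. Let $1<np<n-1$ with $np\notin\mathbb Z$. If the gains have mixed signs, the experts with negative gains receive total load exactly $p$, so balance is impossible. If the gains share a sign, the potential of Lemma 9 is unbounded above and below, by (4). Balancing gains nevertheless exist, because (1) holds.

### Exact Balance Needs a Hypothesis

Let $n\ge6$, and let $E$ be an event of probability $3/n$. Let $X_2,\dots,X_n$ be negative on $E$ and positive off $E$. Give $X_1$ a fair sign and all coordinates exponential magnitudes, with these choices independent of each other and of $E$.

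If $\lambda_2,\dots,\lambda_n$ share a sign, their scores are all negative on an event of probability at least $3/n$. Hence $L_1\ge3/(2n)$.

Otherwise, those among experts $2,\dots,n$ with negative gains have total load $3/n-\alpha$, where $\alpha=\mathbb P(E,\ \text{expert 1 wins})$. Expert 1 wins with positive probability both on and off $E$. Exact balance would give $0<\alpha<1/n$, so this total would not be a multiple of $1/n$. Thus no group gain balances this law exactly.

## Conclusion

One signed gain per group balances GrAP on every token distribution with a density. The balance is exact generically and arbitrarily accurate always. Group gains cannot guarantee all nearby unequal profiles, whereas coordinate gains guarantee precisely the polytope (3) when $n\ge3$ and $d\ge n^4$. We leave open whether (2) is sufficient, whether Theorem 3 extends to Top-2 routing, and whether its gains can be found in polynomial time.

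## Appendix: Missing Proofs

### Auxiliary Results

**Lemma 9.** *Let $Y\in\mathbb R^n$ have a density, let $\pi$ be a probability vector, and put*
$$h(S)=\mathbb P(Y_i>0\text{ for some }i\in S)-\pi(S).$$
*Suppose that, for some $1\le l\le n-1$, every proper $S$ satisfies $h(S)>0$ if $|S|\le l$ and $h(S)<0$ if $|S|>l$. Then there is $\beta\in\mathbb R^n$ such that, for each $i$, the score $e^{\beta_i}Y_i$ is largest with probability $\pi_i$.*

*Proof.* **1) The potential.** Let $P=\{i:Y_i>0\}$ and $M=\max_i\bigl|\log|Y_i|\bigr|$. Define
$$\varphi_Y(\beta)=\log\Bigl|\max_ie^{\beta_i}Y_i\Bigr|=\begin{cases}\max_{i\in P}(\beta_i+\log|Y_i|),&P\ne\emptyset,\\ \min_i(\beta_i+\log|Y_i|),&P=\emptyset,\end{cases}$$
and
$$\Phi(\beta)=\mathbb E[\varphi_Y(\beta)-\varphi_Y(0)]-\langle\pi,\beta\rangle.$$
The integrand is 1-Lipschitz in the sup norm. At any fixed $\beta$, the winner is almost surely unique, and the gradient of the integrand is the winner's coordinate vector. By dominated convergence, $\Phi$ is $C^1$ and $\nabla\Phi=L-\pi$.

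Adding a constant to all coordinates leaves $\Phi$ unchanged. We therefore work on $V=\mathbb R^n/\mathbb R\mathbf 1$, where $\operatorname{osc}\beta=\max\beta-\min\beta$ is a norm. It suffices to find a critical point.

**2) Behavior at infinity.** Let $\psi_Y(\beta)$ be $\max_{i\in P}\beta_i$ if $P\ne\emptyset$, and $\min_i\beta_i$ otherwise. Then
$$|\varphi_Y(\beta)-\varphi_Y(0)-\psi_Y(\beta)|\le\min(\operatorname{osc}\beta,2M).$$
The right side has expectation $o(\operatorname{osc}\beta)$. Integrating over level sets gives
$$\Phi(\beta)=\int_{\min\beta}^{\max\beta}h(\{i:\beta_i>\theta\})\,d\theta+o(\operatorname{osc}\beta).\tag{4}$$

Some consecutive sorted coordinates of $\beta$ differ by $G\ge\operatorname{osc}\beta/(n-1)$. Let $S$ be the set of indices above this gap. If $2M<G$, every score in $S$ exceeds every score outside $S$ in absolute value. The winner then lies in $S$ exactly when $S\cap P\ne\emptyset$. Hence
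$$\Bigl|\sum_{i\in S}\partial_i\Phi(\beta)-h(S)\Bigr|\le\mathbb P(2M\ge G).$$
Since $h$ is nonzero on proper sets, $\|\nabla\Phi\|$ is bounded away from zero outside a compact set.

**3) Linking.** Put $k=n-1-l$. Define $R:V\to\mathbb R^k$ and $\iota:\mathbb R^k\to V$ by
$$R(\beta)=\Bigl(\beta_i-\min_{j>k}\beta_j\Bigr)_{i\le k},\qquad \iota(y)=(y_1,\dots,y_k,0,\underbrace{m,\dots,m}_{l}),$$
where $m=\max(0,y_1,\dots,y_k)$. Then $R$ is Lipschitz and $R\circ\iota$ is the identity. When $k=0$, the space $\mathbb R^k$ is a point.

If $R(\beta)=0$, the minimum of $\beta$ occurs at least $k+1$ times, so the level sets in (4) have size at most $l$. The maximum of $\iota(y)$ occurs at least $l+1$ times, so its level sets have size greater than $l$. Thus
$$A:=\inf_{R=0}\Phi>-\infty,\qquad B:=\sup_y\Phi(\iota(y))<\infty.$$

Suppose there is no critical point. By step 2, $\|\nabla\Phi\|\ge c>0$ on $V$. A partition of unity gives a smooth vector field $Z$ with $\|Z\|\le1$ and $\langle Z,\nabla\Phi\rangle\ge c/2$. The time-$T$ flow $g_T$ of $-Z$ moves points by at most $T$ and lowers $\Phi$ by at least $cT/2$.

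The continuous map $R\circ g_T\circ\iota$ is at bounded distance from the identity, so it has a zero by Brouwer's theorem. Therefore $A\le B-cT/2$ for every $T>0$, a contradiction. ∎

For the induction behind Theorem 5, we allow single vertices as faces. Give each face the weight
$$\omega(Q)=\max(\dim Q,\tfrac12).$$
A *packing* is a pairwise disjoint subfamily. A cover of $\{0,1\}^n$ is *rich* if it has a packing of total weight at least $n$.

A cover is *polar* if there are antipodal vertices $a,b$ and integers $k,l\ge0$ with $k+l=n-1$ such that, for each $p\in[n]$, it contains

- a $k$-face $A_p$ through $a$ that fixes coordinate $p$;
- an $l$-face $B_p$ through $b$ that fixes coordinate $p$.

Any such $A_p$ and $B_q$ are disjoint, because some coordinate is fixed in both. We write $[a,z]$ for the smallest face containing $a$ and $z$.

**Lemma 10.** *Let $\mathcal F$ be a cover that is not rich. Let $a,b$ be antipodal, let $k+l=n-1$, and let $z$ have Hamming distance $k\ge1$ from $a$. Suppose $\mathcal F$ contains a face $B_q$ as above for every $q$, and a face $A_p$ whenever $z_p\ne a_p$. If $z\in F\in\mathcal F$, then either $F=[a,z]$, or $F=\{z\}$ and $l\ge1$.*

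*Proof.* Suppose $a\in F$. Since $F$ is not the whole cube, it fixes some coordinate $q$ and is disjoint from $B_q$. Thus $\dim F\le k$, which forces $F=[a,z]$.

Suppose $a\notin F$. Then $F$ fixes some $p$ with $z_p\ne a_p$. It is disjoint from $A_p$, so $\dim F\le l$. Since $z$ has distance $l+1$ from $b$, we have $b\notin F$, and $F$ is disjoint from some $B_q$. The packing $\{A_p,B_q,F\}$ has weight $k+\omega(B_q)+\omega(F)$. This is at least $n$ if $\dim F\ge1$ or $l=0$. ∎

**Lemma 11.** *For $n\ge2$, every cover of $\{0,1\}^n$ by faces is rich or polar.*

*Proof.* Let $n=2$. A cover containing the square or two parallel edges is rich. A cover without the square and with at most one edge contains either four vertices or an edge and the two remaining vertices, so it is also rich. Any other cover contains two adjacent edges and the remaining vertex, so it is polar.

Now let $n\ge3$, and suppose $\mathcal F$ is not rich. The nonempty intersections of its members with the facet $H_e=\{z:z_n=e\}$ form a cover $\mathcal F_e$ of that facet. Choose a parent in $\mathcal F$ for each member of $\mathcal F_e$. Call the member *short* if it equals its parent, and *long* otherwise.

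Disjoint members of $\mathcal F_e$ have disjoint parents. Passing to the parent adds weight $1$ for a long face of positive dimension and $1/2$ for a long vertex.

Packings of short faces in the two facets can be combined. After exchanging the facets if necessary, we may therefore assume that
$$\text{every packing of short faces in }\mathcal F_1\text{ has weight less than }n/2.\tag{5}$$

**1) The cover $\mathcal F_1$ is polar.** Suppose it has a packing of weight at least $n-1$. Passing to parents must add less than $1$, so the packing has at most one long member, and any such member is a vertex. Its short members have weight at least $n-3/2\ge n/2$, contradicting (5). By induction, $\mathcal F_1$ is polar, with faces $A'_p,B'_p$ for $p<n$ and dimensions $k'+l=n-2$.

**2) Exactly one of the two families is long.** If $A'_p$ and $B'_q$ are both long, their parents have total dimension $n$, which is impossible. If both are short, their total weight is $3/2$ when $n=3$, and at least $n-2\ge n/2$ when $n\ge4$. This contradicts (5). After exchanging names if necessary, all $A'_p$ are long and all $B'_q$ are short.

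Reflect the first $n-1$ coordinates so that their respective poles are $(0,\dots,0,1)$ and $b=(1,\dots,1)$. Put $a=(0,\dots,0)$ and $k=k'+1$. For $p<n$, let $A_p$ be the parent of $A'_p$ and let $B_p=B'_p$. Put $B_n=B'_1$, which fixes coordinate $n$. Only $A_n$ remains to be found.

**3) The last face.** Let $\mathcal Z$ be the set of vertices with exactly $k$ ones and last coordinate zero. Lemma 10 applies to every $z\in\mathcal Z$. If some $[a,z]$ belongs to $\mathcal F$, take it as $A_n$.

Otherwise $l\ge1$, and every vertex of $\mathcal Z$ belongs to $\mathcal F$. Since $1\le k\le n-2$, there are at least two such vertices. They avoid $B_1\subseteq H_1$. They also avoid $A_1$, which contains $a$ and has only $k-1$ free coordinates below $n$. Two of them, together with $A_1$ and $B_1$, form a packing of weight $k+l+1=n$, a contradiction. ∎

### Proof of Theorem 5

Here weights equal dimensions. If the first alternative fails, Lemma 11 shows that $\mathcal F$ is polar, and necessarily $k,l\ge1$. Since $\mathcal F$ contains no single vertices, Lemma 10 gives $[a,z]\in\mathcal F$ for every $z$ at distance $k$ from $a$. These are all the $k$-faces through $a$. The same argument applies at $b$. ∎

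### Proof of Theorem 3

**1) Exact balance under (1).** Let $\nu$ be $n$ times the law of the sign vector of $X$, regarded as a measure on the cube $\{\pm1\}^n$. Call a face $Q$ *heavy* if $\nu(Q)>\dim Q\ge1$.

For a vertex $v$, put $Y_i=-v_iX_i$, and let $Q_S$ be the face through $v$ whose fixed coordinates are $S$. With $\pi$ uniform, the function in Lemma 9 satisfies
$$n\,h(S)=\dim Q_S-\nu(Q_S).\tag{6}$$
By (1), this is nonzero for every proper $S$. If some vertex lies in no heavy face, Lemma 9 applies there with $l=n-1$, and the gains $\lambda_i=-v_ie^{\beta_i}$ balance the loads.

Otherwise the heavy faces cover the cube. Their total mass is at most $n$, so no packing of them has total dimension at least $n$. Theorem 5 supplies $a,b,k,l$. We claim that a face $F\ni a$ of dimension $1\le r\le n-1$ is heavy exactly when $r\le k$.

- If $r=k$, this is the conclusion of Theorem 5.
- If $r>k$, choose an $l$-face through $b$ that fixes a coordinate also fixed by $F$. It is heavy and disjoint from $F$, so $\nu(F)<n-l=k+1\le r$.
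- If $r<k$, extend $F$ to a $(k+1)$-face $G$. As $k+1\le n-1$, the preceding cases give $\nu(G)=k+\alpha$ with $0<\alpha<1$. Each facet of $G$ through $a$ is heavy, so it omits less than $\alpha$ of this mass. The face $F$ is the intersection of $k+1-r$ such facets. Hence
$$\nu(F)>k+\alpha-(k+1-r)\alpha=k-(k-r)\alpha>r.$$

Take $v=a$. By (6), a proper $S$ has $h(S)>0$ for $|S|\le l$ and $h(S)<0$ for $|S|>l$. Lemma 9 again gives exact balance.

**2) Universality.** Replace the law $\mu$ of $X$ by $(1-\eta)\mu+\eta\mu'$, where $\mu'$ has a density supported in one orthant. Under $\mu'$, each probability in (1) is $0$ or $1$. Each of the finitely many conditions therefore fails for at most one $\eta$. Choose $0<\eta<\min(\varepsilon,1)$ avoiding these values. Gains that balance the mixture have loads within $\eta$ of $1/n$ under $\mu$.

**3) Bounded ratios.** Suppose $|X_i/X_j|\le K$ for all $i,j$, and write $\lambda_i=\sigma_ie^{\beta_i}$. Reduce every gap between consecutive sorted coordinates of $\beta$ that exceeds $1+\log K$ to that value. This preserves the signs of the scores and the order of their absolute values, so it preserves the winner. After a common rescaling, we may assume
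$$0\le\beta_i\le(n-1)(1+\log K)\quad\text{for all }i.\tag{7}$$
These gains form a compact set on which the loads are continuous. Letting $\varepsilon\to0$ in step 2 gives exact balance. ∎

### Proof of Corollary 4

Let $X_{ti}$ be the $i$-th pooled score of token $t$. For almost every batch, all these numbers are nonzero and
$$\prod_{m=1}^r|X_{t_mi_m}|\ne\prod_{m=1}^r|X_{t_mi_{m+1}}|\tag{8}$$
for all $r\ge2$, distinct tokens $t_1,\dots,t_r$ and distinct experts $i_1,\dots,i_r$, where $i_{r+1}=i_1$.

**1) A balanced assignment with ties.** Let $T$ be uniform on $[s]$, and let $U$ be independent and uniform on $[-1,1]^n$. For $0<\eta\le1$, the vector $(X_{Ti}e^{\eta U_i})_i$ has a density, and its ratios are bounded uniformly in $\eta$. It therefore has balancing gains $\lambda^\eta$ in one compact set (7).

Let $z^\eta_{ti}$ be the probability that $i$ wins given $T=t$. This matrix has row sums $1$ and column sums $s/n$. Take a subsequential limit $(\lambda,z)$ as $\eta\to0$. If $z_{ti}>0$, then $\lambda_iX_{ti}$ is maximal in row $t$. By integrality of bipartite flows, there is an assignment within the support of $z$ in which every expert receives $\lfloor s/n\rfloor$ or $\lceil s/n\rceil$ tokens.

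**2) Removing ties.** Suppose token $t$ is assigned to $i$ and is tied with $j\ne i$. Draw the arc $i\to j$ if the tied score is positive, and $j\to i$ if it is negative. The arcs from one token share a tail or share a head, so a simple directed cycle uses distinct tokens. Multiplying the ties along such a cycle would contradict (8).

The graph is therefore acyclic. Choose $u\in\mathbb R^n$ strictly decreasing along every arc. For small $\kappa>0$, the gains $\lambda_ie^{\kappa u_i}$ make every assigned expert the unique winner. ∎

### Proof of Theorem 6

Suppose $\pi_k>\tau:=\pi_1+\dots+\pi_{k-1}$. If $k=n$, then $\pi_n>1/2$. A standard Gaussian $X$ always has $L_n\le1/2$, because an expert that wins on $X$ loses on $-X$.

Let $k<n$, and choose $p\in(\tau,\pi_k)$. Then $1-p>\tau+\pi_n>2\tau$. Call experts $k,\dots,n$ *large* and the others *small*. Take an event $E$ of probability $p$. Conditionally on $E$ or its complement, draw the coordinates independently and uniformly from the following sets.

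| | On $E$ | Off $E$ |
|---|---|---|
| Large experts | $[-2,-1]$ | $[1,2]$ |
| Small experts | $[-2,-1]\cup[1,2]$ | $[-18,-9]\cup[9,18]$ |

Consider any group gain.

If the large experts' gains have mixed signs, one with a negative gain never wins off $E$. Its load is at most $p$.

If their gains are all negative, expert 1 beats all of them on at least half of the complement of $E$. The small experts receive at least $(1-p)/2$.

If their gains are all positive, let $g$ be the least, attained by expert $i$. There are three cases.

- If $|\lambda_1|<g/2$, expert 1 beats all large experts on $E$. The small experts receive at least $p$.
- If some large expert has gain greater than $2g$, then $i$ never wins off $E$, so $L_i\le p$.
- Otherwise, off $E$ all large scores are at most $4g$, while expert 1 scores at least $9g/2$ with conditional probability $1/2$. The small experts receive at least $(1-p)/2$.

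In every case, either a large expert has load at most $p<\pi_k$, or the small experts receive at least $\min(p,(1-p)/2)>\tau$. These gaps do not depend on the gain, so $\pi$ is not universal. ∎

### Proof of Theorem 7

Under a coordinate gain, the scores are $Y_i=\langle u_i,x^{(i)}\rangle$. Here $x^{(i)}$ is group $i$ of the token, and $u_i\in\mathbb R^{d/n}$ is any vector with nonzero entries.

**1) Necessity.** Let $x$ be standard Gaussian. Given the magnitudes of the scores, their signs are independent and fair. Fix a proper $S$ and $j\notin S$, and condition on the magnitudes. Let $|Y_j|$ be the $r$-th largest among those in $S\cup\{j\}$.

If $r\le|S|$, then $j$ beats all of $S$ whenever $Y_j$ is positive and the $r-1$ scores of larger magnitude are negative. If $r=|S|+1$, it does so whenever all scores in $S$ are negative. In both cases the probability is at least $2^{-|S|}$. Every load vector therefore satisfies (3), and so does every limit of load vectors.

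**2) Sufficiency with strict inequalities.** These inequalities force every $\pi_i>0$. Choose $\kappa>1$ such that $\kappa\pi$ still satisfies (3).

We use the following case of the polymatroid greedy theorem (Edmonds 1970). If $y\in\mathbb R_{\ge0}^m$ satisfies $y(S)\le1-2^{-|S|}$ for all $S\subseteq[m]$, then $y$ is coordinatewise at most a convex combination of permutations of $(2^{-1},\dots,2^{-m})$. By Carathéodory's theorem, $m$ permutations suffice.

For each $j$, apply this to $\kappa\pi$ restricted to $[n]\setminus\{j\}$. We obtain a random ordering $\rho_j$ of that set, taking at most $n-1$ values, such that
$$\mathbb E\,2^{-\rho_j(i)}\ge\kappa\pi_i\qquad(i\ne j),\tag{9}$$
where $\rho_j(i)$ is the position of $i$. Let $\mathcal S$ consist of the nonempty initial segments of all these orderings. Then $|\mathcal S|\le n(n-1)^2<d/n$.

Choose unit vectors $u_1,\dots,u_n$ successively. At step $i$, require the sign of $Y_i$ to bisect each event
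$$\{Y_m<0\text{ for all }m\in S\text{ with }m<i\},\qquad i\in S\in\mathcal S.$$
For each event, the difference between its two parts is a continuous odd function of $u_i$. There are fewer than $d/n$ such functions, so the Borsuk–Ulam theorem gives a common zero. At the end,
$$\mathbb P(Y_i<0\text{ for all }i\in S)=2^{-|S|}\qquad(S\in\mathcal S).$$

In each selected ordering, the first positive score therefore occurs at position $r$ with probability $2^{-r}$. These events are disjoint. Given any proper $S$, choose $j\notin S$ and average over $\rho_j$. By (9),
$$\mathbb P(Y_i>0\text{ for some }i\in S)\ge\sum_{i\in S}\mathbb E\,2^{-\rho_j(i)}\ge\kappa\pi(S)>\pi(S).$$
These strict inequalities survive a small perturbation that makes every entry of every $u_i$ nonzero. Lemma 9 with $l=n-1$ now gives a rescaling of the $u_i$ with loads exactly $\pi$.

**3) The boundary.** For $n\ge3$, the uniform profile satisfies (3) strictly. Indeed, $1/n<1/2$, and $r/n\le r/(r+1)<1-2^{-r}$ for $2\le r<n$. Mixing with the uniform profile approximates any solution of (3) by strict solutions, so every solution is universal. ∎
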